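\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf The Hamiltonian realization problem with dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear input-output Hamiltonian systems with dissipation are defined with state-dependent structure matrices and without the Jacobi identity. This paper asks which smooth input-affine systems can be reproduced exactly, using finitely many hidden states, by Hamilton's canonical equations with constant linear friction. First it is shown that every input-output Hamiltonian system with positive definite resistive structure has such a realization, globally and with the same stored energy. Next, for arbitrary systems, a condition on Courant brackets is shown to be necessary and sufficient for local realizability near the points of an open dense set. No sign is imposed on the Hamiltonian here, but a prescribed energy function can be included in the condition. Finally we consider systems with positive definite resistive structure, independent input vector fields, and a unique, exponentially stable equilibrium for each constant input. These have a realization preserving exponential stability if and only if a two-form, read off from the low-frequency response, is closed.
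\end{abstract}

\section{Canonical systems and the realization problem}

Consider a nonlinear system
\begin{equation}\label{sys}
\Sigma:\quad \dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\quad y=C(x)\in\R^m
\end{equation}
on an $n$-dimensional manifold $\X$. All data are smooth, and inputs are piecewise continuous. In \cite{cdc2011,source} $\Sigma$ is called an {\it input-output Hamiltonian system with dissipation} (IOHD system) if
\begin{equation}\label{iohd}
\dot x=[J(x)-R(x)]\,\frac{\partial}{\partial x}\big(H(x)-u^TC(x)\big)
\end{equation}
with $J=-J^T$ and $R=R^T\ge0$. Then $\frac{d}{dt}H\le u^T\dot y$, the inequality behind counter-clockwise and nonlinear negative imaginary systems \cite{angeli,ghallab}. A minimal linear system is negative imaginary precisely when it has the form \eqref{iohd} with constant $J,R$ and positive definite quadratic $H$ \cite{lanzon,xiong,cdc2011}.

Although $J$ is named a Poisson structure matrix in \cite{source}, it is not required to satisfy the Jacobi identity. The mechanical systems that motivate the definition have much more special structure matrices. We call a system on $\R^{2N}$, with state $\xi=(q,p)$, {\it canonical} if it has the form
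\begin{equation}\label{can}
\dot\xi=\begin{bmatrix}0&I\\-I&-D\end{bmatrix}\frac{\partial}{\partial\xi}\big(\hat H(\xi)-u^T\hat C(\xi)\big),\quad y=\hat C(\xi),
\end{equation}
with a {\it constant} matrix $D=D^T\ge0$ and arbitrary smooth $\hat H,\hat C$. These are Hamilton's equations with the friction force $-D\dot q$. Which systems \eqref{sys} have the input-output behavior of a canonical system, for some $N$?

For $D=0$ this is the Hamiltonian realization problem, which goes back to \cite{brockett}. It was solved in \cite{crouch,jakubczyk}, and the answer in \cite{crouch} is self-adjointness of all variational systems. Gradient systems were characterized in a similar way in \cite{cortes}. Work on Hamiltonian systems with dissipation has mainly sought state-dependent matrices $J,R$, either on the given state space \cite{karsai} or after a polynomial lifting \cite{itani}. To our knowledge no criterion for realizability by \eqref{can} is known.

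We obtain three answers.
\begin{itemize}
\item Every IOHD system with $R>0$ has a global canonical realization (Theorem \ref{thm:global}). For this class, which was recently used for energy shaping in \cite{shi}, the Jacobi identity places no restriction on the external behavior.
\item For arbitrary $\Sigma$, local realizability on an open dense set is equivalent to a bracket condition (Theorems \ref{thm:local} and \ref{thm:converse}). For fully actuated IOHD systems with $R$ of constant rank it is a Jacobi identity restricted to $\ker R$ (Corollary \ref{cor:jacobi}).
\item If $R>0$ and exponential stability is to be preserved, then, under a regularity assumption, an obstruction appears on the manifold of equilibria. It is a two-form that must be closed, and exactness of this form is sufficient (Theorem \ref{thm:stable}).
\end{itemize}

\begin{definition}\label{def:real}
States $x$ of \eqref{sys} and $\xi$ of \eqref{can} are {\it locally indistinguishable} if they have open neighborhoods such that, for every piecewise constant input, the outputs from $x$ and $\xi$ agree as long as both trajectories stay in these neighborhoods. The canonical system is a {\it local realization} on an open set $O\subset\X$ if every $x\in O$ is locally indistinguishable from some $\xi$. It {\it reproduces} a function $H$ if this remains true when $H$ and $\hat H$ are appended to the outputs.

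It is a {\it global realization} if there is a closed submanifold $M\cong\X\times\mathcal Y$ of $\R^{2N}$, invariant for all inputs, with the following properties. Trajectories in $M$ project to trajectories of $\Sigma$ with the same input, they exist as long as their projections do, and $\hat C=C(x)$ on $M$.
\end{definition}

\subsection{Description by bilinear forms}

Put $F_0=f$, $F_i=g_i$, $h_0=H$, $h_i=-C_i$, and
\[
F_u=F_0+\sum_iu_iF_i,\qquad h_u=h_0+\sum_iu_ih_i.
\]
The indices $a,b$ run over $0,\dots,m$, and $i$ over $1,\dots,m$. The same notation is used with hats and tildes. An equilibrium $(x,u)$ is {\it exponentially stable} if the linearization of $F_u$ at $x$ is Hurwitz.

We write $\alpha\wedge\beta=\alpha\otimes\beta-\beta\otimes\alpha$. In products of $\R^k$-valued one-forms, summation over components is understood. A field $K$ of bilinear forms, not necessarily symmetric, is {\it positive} if $K(v,v)>0$ for $v\ne0$.

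With $K(v,w)=w^T(R-J)^{-1}v$, the IOHD systems with $R>0$ are exactly the systems satisfying
\begin{equation}\label{K}
K(F_a,\cdot)=-dh_a,\qquad a=0,\dots,m,
\end{equation}
for a positive $K$. We denote the symmetric part of $K$ by $S$ and its skew-symmetric part by $B$. Likewise, \eqref{can} is equivalent to $\hat K(\hat F_a,\cdot)=-d\hat h_a$ for the nondegenerate form
\begin{equation}\label{Khat}
\hat K=\hat\omega+(D\,dq)\otimes dq,\qquad \hat\omega=dp\wedge dq .
\end{equation}
The skew-symmetric part of $\hat K$ is closed, whereas $B$ need not be.

We shall use Nash's theorem \cite{nash}: every smooth Riemannian manifold, compact or not, has a smooth isometric embedding in some Euclidean space.

\section{Global realization for positive definite resistive structure}

The first step makes the skew-symmetric part exact by adding angle variables. Doubling of variables was used in \cite{kupriyanov} to treat magnetic fields that are not closed. Here the unwanted cross terms are absorbed in the friction.

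\begin{lemma}\label{lem:torus}
Let $K$ be positive on $\X$. For some $k$ there are, on $\X\times\mathbb T^k$, a Riemannian metric $\tilde S$, a one-form $\Theta$, and a linear lift $v\mapsto v^\uparrow$ of tangent vectors of $\X$, such that $(\tilde S+d\Theta)(v^\uparrow,\cdot)$ is the pullback of $K(v,\cdot)$.
\end{lemma}
\begin{proof}
Choose $\phi:\X\to\R^k$ with $d\phi\otimes d\phi=S$. Choose a smooth skew-symmetric matrix $\Gamma(x)$ with $(\Gamma d\phi)\otimes d\phi=B$, for instance the one vanishing on the normal space. Let $z$ be the angles on $\mathbb T^k$, and put
\[
\begin{array}{l}
\eta=dz-\Gamma d\phi,\qquad \Theta=-\frac12\,\phi^Tdz,\\[1mm]
\tilde S=S+\frac12(\eta\otimes d\phi+d\phi\otimes\eta)+\eta\otimes\eta .
\end{array}
\]
The quadratic form of $\tilde S$ is $|d\phi|^2+\eta^Td\phi+|\eta|^2$, which is positive definite. Since $d\Theta=\frac12\eta\wedge d\phi+B$,
\[
\tilde S+d\Theta=K+\eta\otimes(d\phi+\eta).
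\]
Define the lift by $\eta(v^\uparrow)=0$.
\end{proof}

The second step makes the coefficients constant. The idea of embedding isometrically and then extending the energy with prescribed normal derivatives was used in \cite{tao} for autonomous flows in potential wells.

\begin{lemma}\label{lem:embed}
Suppose that on a manifold $M$
\begin{equation}\label{exact}
(d\Theta+d\psi\otimes d\psi)(\tilde F_a,\cdot)=-d\tilde h_a
\end{equation}
for a one-form $\Theta$ and a map $\psi$ into a Euclidean space. Then $M$ embeds as a closed submanifold of the state space of a canonical system, with $\hat F_a=\tilde F_a$ and $\hat h_a=\tilde h_a$ on $M$. If $\psi$ is an embedding, one can also achieve $D=I$ and the following.

(i) If $\tilde H\ge0$, then $\hat H>0$ off $M$. If moreover $\tilde H$ is proper, so is $\hat H$.

(ii) If $\tilde F_1,\dots,\tilde F_m$ are everywhere independent, then each equilibrium that is exponentially stable in $M$ is exponentially stable in $\R^{2N}$.
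\end{lemma}
\begin{proof}
If $\psi$ is an embedding take $q=\psi$ and $D=I$. Otherwise take $q=(\psi,\iota)$, with $\iota$ any embedding, and $D=\diag(I,0)$. The $dq_j$ span $T^*M$, so $\Theta=p^Tdq$ for a smooth map $p$. Append one more pair $(q_0,p_0)$, with unit friction, where $q_0=0$ and $p_0$ is a proper function on $M$. Then $(q,p)$ is a closed embedding, and it pulls $\hat K$ back to $d\Theta+d\psi\otimes d\psi$.

Along $M$ define the covectors $\chi_a=-\hat K(\tilde F_a,\cdot)$ of $\R^{2N}$. By \eqref{exact} they restrict to $d\tilde h_a$ on $TM$. Let $\varrho$ be the nearest-point projection onto $M$. Choose $\hat h_a$ on $\R^{2N}$ with
\[
\hat h_a(\xi)=\tilde h_a(\varrho(\xi))+\chi_a|_{\varrho(\xi)}\big(\xi-\varrho(\xi)\big)
\]
on a closed tubular neighborhood $\mathcal N$ of radius at most $1$. Then $d\hat h_a=\chi_a$ along $M$. As $\hat K$ is nondegenerate, $\hat F_a=\tilde F_a$ on $M$.

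Now let $\psi$ be an embedding, so that $\hat K$ is positive on $TM$. Take a smooth function $\Delta$, positive off $M$ and equal to the squared distance to $M$ on $\mathcal N$. We may replace $\hat H$ by $\hat H+\kappa\Delta$ for any smooth $\kappa>0$. It suffices to obtain the required inequalities on each compact set whenever $\kappa$ exceeds a constant there, since one smooth $\kappa$ can meet all these bounds. Below, $c$ denotes constants depending on the compact set.

(i) A smooth nonnegative function satisfies $|d\tilde H|^2\le c\tilde H$. Positivity of $\hat K$ on $TM$ gives $|\tilde F_0|\le c|d\tilde H|$. Hence $|\chi_0|^2\le c\tilde H$, and for large $\kappa$
\[
\hat H+\kappa\Delta\ge\tfrac12\tilde H\circ\varrho+\Delta\quad\mbox{on }\mathcal N.
\]
On the closure of the complement of $\mathcal N$ we have $\Delta>0$, and there we arrange $\hat H+\kappa\Delta\ge1+|\xi|$. These two bounds give (i).

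(ii) At an equilibrium $(\xi,u)$ in $M$ the input $u$ is locally bounded in terms of $\xi$. Let $Q$ be the Hessian of $\hat h_u$ at $\xi$, and $\Lambda$ the linearization of $\tilde F_u$ on $T_\xi M$. Then
\[
Q(v,\cdot)=-\hat K(\Lambda v,\cdot),\qquad v\in T_\xi M.
\]
Let $\Lambda$ be Hurwitz. Since $Q(v,\Lambda v)<0$ for $v\ne0$, the restriction $Q_M$ of $Q$ to $T_\xi M$ is positive definite. Moreover
\[
|Q(v,\cdot)|^2\le c|\Lambda v|^2\le c|Q_M(v,\cdot)|^2\le c\,Q(v,v).
\]
The term $\kappa\Delta$ adds $2\kappa$ times the identity on the normal space. So the new Hessian, again denoted by $Q$, is positive definite once $\kappa$ exceeds a locally bounded threshold.

Along solutions $v=(v_q,v_p)$ of the linearization in $\R^{2N}$ we have $\frac{d}{dt}Q(v,v)=-2|\dot v_q|^2$. Suppose $\dot v_q\equiv0$. Differentiating $\dot v_q=Q_{pq}v_q+Q_{pp}v_p$ gives $\dot v_p=0$. Thus $Qv=0$ and $v=0$. By LaSalle's principle the linearization is Hurwitz.
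\end{proof}

\begin{theorem}\label{thm:global}
Every IOHD system with $R>0$ has a global canonical realization with $D=I$, $M\cong\X\times\mathbb T^k$, and $\hat H=H(x)$ on $M$. If $H\ge0$, it can be chosen with $\hat H>0$ off $M$, and with $\hat H$ proper if $H$ is also proper.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:torus} to $K$ in \eqref{K}. Then \eqref{exact} holds with $\tilde F_a=F_a^\uparrow$, $\tilde h_a=h_a$, and $\psi$ an isometric embedding of $\tilde S$. Apply Lemma \ref{lem:embed}. Lifted trajectories exist as long as their projections do, because $\mathbb T^k$ is compact.
\end{proof}

Thus for $H\ge0$ the realization has no hidden supply of energy: a state with $H=0$ is represented by global minima of $\hat H$. However, each equilibrium is replaced by a torus of equilibria. We return to this in Section V.

\section{A bracket condition for local realization}

We now consider a general system \eqref{sys}. For sections $e=(v,\alpha)$ and $e'=(w,\beta)$ of $T\X\oplus T^*\X$ put
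\[
\begin{array}{rcl}
\langle e,e'\rangle&=&\frac12\big(\alpha(w)+\beta(v)\big),\\[1mm]
[e,e']&=&\big([v,w],\,\Lie_v\beta-i_wd\alpha\big),\\[1mm]
\Lie_fe&=&\big([f,v],\,\Lie_f\alpha\big).
\end{array}
\]
The second line is the Courant bracket \cite{courant} in Dorfman's form. We use the standard identities
\begin{equation}\label{ids}
\begin{array}{l}
[e,e']+[e',e]=(0,2d\langle e,e'\rangle),\\[1mm]
[e,\varphi e']=\varphi[e,e']+(v\varphi)e',\\[1mm]
v\langle e',e''\rangle=\langle[e,e'],e''\rangle+\langle e',[e,e'']\rangle .
\end{array}
\end{equation}
The system defines the sections $e_i=(g_i,dC_i)$. If a function $H$ is given, we also put $e_0=(f,-dH)$. The pairing of $e_0+\sum_iu_ie_i$ with itself is the dissipated power $u^T\dot y-\frac{d}{dt}H$. Accordingly we call $e$ {\it lossless} if $\langle e,e\rangle=0$.

\begin{definition}\label{def:adm}
A subbundle $W$ of $T\X\oplus T^*\X$ over an open set is {\it admissible} for $\Sigma$ if

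(a) $e_1,\dots,e_m$ are sections of $W$;

(b) $\langle e,e\rangle\ge0$ on $W$, and the lossless vectors of $W$ form a subbundle $A$;

(c) $[e,e']$ and $\Lie_fe$ are sections of $W$ for all sections $e$ of $A$ and $e'$ of $W$.
\end{definition}

By (b), $A$ is orthogonal to $W$. The identities \eqref{ids} then have three consequences. Condition (c) need only be checked on frames. The sections of $A$ are closed under the bracket. Finally, if $e_0$ is a section of $W$, the condition on $\Lie_fe=-[e,e_0]$ follows from the one on brackets.

Subbundles of rank $n$ that satisfy (b) and are invariant under bracketing with $A$ are the {\it transverse generalized metrics} introduced in \cite{severa} for the study of sigma models.

The definition leads to a finite test. Start with the span of the $e_i$ and pass to the open dense set where the ranks are locally constant. Check semidefiniteness, adjoin the sections required by (c), and repeat. Each bundle so obtained lies in every admissible one. A semidefinite subspace has dimension at most $n$, so after at most $n$ enlargements the test either fails or produces an admissible bundle.

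\begin{lemma}\label{lem:complete}
Let $v_j$ be vector fields and $\gamma_j$ one-forms such that the matrix $\gamma_j(v_l)$ has positive definite symmetric part at $x_0$. Near $x_0$ there is a positive $K$ with $K(v_j,\cdot)=\gamma_j$. It can be taken symmetric if this matrix is symmetric near $x_0$.
\end{lemma}
\begin{proof}
The $v_j$ are independent. Complete them to a frame by vector fields $Y_l$. Put $K(Y_l,v_j)=\gamma_j(Y_l)$ and $K(Y_l,Y_{l'})=\mu\delta_{ll'}$ with $\mu$ large.
\end{proof}

\begin{theorem}\label{thm:local}
If $\Sigma$ has an admissible bundle $W$ near $x_0$, then it has a local canonical realization on a neighborhood of $x_0$. If $(f,-dH)$ is a section of $W$, the realization can be chosen to reproduce $H$.
\end{theorem}

The lossless directions are handled by averaging a two-form along a flow. This device is taken from the construction of symplectic realizations in \cite{crainic} and its version for Dirac structures in \cite{frejlich}. The other directions are handled by Lemma \ref{lem:torus}.

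\begin{proof}
{\it Step 1: the dissipative directions.} Write $W=A\oplus W'$ near $x_0$. The pairing is positive definite on $W'$. By Lemma \ref{lem:complete} there is a positive $K_0$ with
\begin{equation}\label{K0}
K_0(w,\cdot)=\beta\quad\mbox{for all }(w,\beta)\in W'.
\end{equation}
If no $H$ is prescribed, we first adjoin an unobserved clock $\dot\tau=1$, keeping the notation $\X,f$ for the enlarged system. The $\tau$-independent sections of $W$ still span an admissible bundle. The section $(f,\mu\,d\tau)$ has square $\mu$, and its pairing with $W'$ does not depend on the constant $\mu$. So for large $\mu$ we can require in addition
\begin{equation}\label{clock}
K_0(f,\cdot)=\mu\,d\tau .
\end{equation}

{\it Step 2: the lossless directions.} Let $e^j=(v_j,\alpha_j)$, $j=1,\dots,\nu$, be a frame of $A$. We work near $(x_0,0)$ in $\X\times\R^\nu$, with coordinates $c_j$ on $\R^\nu$ and projection $\sigma(x,c)=x$. Objects on $\X$ are regarded as independent of $c$. Put $\partial_j=(\partial/\partial c_j,0)$. Let $\mathcal W$ be spanned by $W$ and the $\partial_j$, and $\mathcal A$ by $A$ and the $\partial_j$. Let $\mathrm{pr}:\mathcal W\to W$ discard the $\partial_j$ components. Define
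\[
\varepsilon=(V,\lambda)=\sum_jc_je^j.
\]
For a section $e$ of $W$, direct computation and $\langle e^j,e\rangle=0$ give
\begin{equation}\label{eps}
\begin{array}{l}
[\varepsilon,e]=\sum_jc_j[e^j,e],\qquad[\varepsilon,\partial_j]=-e^j,\\[1mm]
[\varepsilon,(f,0)]=-\sum_jc_j\Lie_fe^j+\big(0,d(\lambda(f))\big).
\end{array}
\end{equation}
Hence $[\varepsilon,\cdot]$ preserves the sections of $\mathcal W$ and those of $\mathcal A$.

The vector field $V$ vanishes at $c=0$, so near $(x_0,0)$ its flow $\Phi_t$ exists for $0\le t\le1$. Put
\[
\begin{array}{l}
\omega_t=\int_0^t\Phi_s^*d\lambda\,ds,\\[1mm]
\T_t(w,\beta)=\big(\Phi_t^*w,\ \Phi_t^*\beta-i_{\Phi_t^*w}\omega_t\big).
\end{array}
\]
Differentiation gives $\frac{d}{dt}\T_te=\T_t[\varepsilon,e]$. Applied to a frame of $\mathcal W$, this is at each point a linear differential equation expressing the derivatives of the transported frame in terms of that frame. So its span is constant, and $\T_t$ preserves $\mathcal W$. In the same way it preserves $\mathcal A$.

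Write $\T=\T_1$, $\omega=\omega_1$ and $\pi=\sigma\circ\Phi_1$. The form $\omega$ is exact, and $\pi(x,0)=x$. The last line of \eqref{eps} yields
\begin{equation}\label{ell}
\T(f,0)-(f,d\ell)\in\mathcal W,\qquad \ell=\int_0^1\lambda(f)\circ\Phi_t\,dt .
\end{equation}
At $c=0$ the first line gives $\T_te^j=e^j$, and hence $\T\partial_j=\partial_j-e^j$. Therefore the vectors $\mathrm{pr}\,\T\partial_j$, which lie in $A$, form a basis of $A$ on a neighborhood $P$ of $(x_0,0)$. Consequently, to any section of $\mathcal W$ over $P$ we can add a smooth combination of the $\T\partial_j$ so that its projection lies in $W'$.

{\it Step 3: lifting the vector fields.} Apply this correction to $\T e_i$. By the definition of $\T$ the result has the form
\[
\big(\tilde F_i,\ \pi^*dC_i-i_{\tilde F_i}\omega\big),\qquad\pi_*\tilde F_i=g_i .
\]
Its projection lies in $W'$, so by \eqref{K0} its second component is $(\sigma^*K_0)(\tilde F_i,\cdot)$. With $\tilde h_i=h_i\circ\pi$ this says that
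\begin{equation}\label{lifted}
(\omega+\sigma^*K_0)(\tilde F_a,\cdot)=-d\tilde h_a,\qquad\pi_*\tilde F_a=F_a,
\end{equation}
for $a\ge1$. If $e_0$ is a section of $W$, the same argument gives \eqref{lifted} for $a=0$, with $\tilde h_0=H\circ\pi$.

If no $H$ is prescribed, apply the correction to the section in \eqref{ell}. This gives $\tilde F_0$ with $\pi_*\tilde F_0=f$ and
\[
-i_{\tilde F_0}\omega-d\ell=(\sigma^*K_0)(\tilde F_0-f,\cdot).
\]
By \eqref{clock}, equation \eqref{lifted} holds with $\tilde h_0=\ell-\mu\,\tau\circ\sigma$.

{\it Step 4: constant coefficients.} Apply Lemma \ref{lem:torus} to $K_0$. Let $M=P\times\mathbb T^k$ and $\bar\sigma=\sigma\times\mathrm{id}$. Lift $\tilde F_a$ to $M$ so that $\bar\sigma_*\tilde F_a=(\sigma_*\tilde F_a)^\uparrow$. Then \eqref{lifted} becomes
\[
\big(\omega+\bar\sigma^*d\Theta+\bar\sigma^*\tilde S\big)(\tilde F_a,\cdot)=-d\tilde h_a .
\]
This has the form \eqref{exact}, with $\psi$ the composition of $\bar\sigma$ and an isometric embedding of $\tilde S$. By Lemma \ref{lem:embed}, $M$ is an invariant submanifold of a canonical system. The map $\pi$ sends its trajectories to trajectories of $\Sigma$ with the same output, and with the same energy if $H$ is prescribed. The image of $\pi$ contains a neighborhood of $x_0$.
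\end{proof}

\section{A converse result}

We next show that the bracket condition is forced by equality of outputs alone. No minimality is assumed, and the state $\xi$ representing $x$ need not depend continuously on $x$.

\begin{theorem}\label{thm:converse}
If $\Sigma$ has a local canonical realization on $O$, then it has an admissible bundle near each point of an open dense subset of $O$. If the realization reproduces $H$, these bundles can be chosen to contain $(f,-dH)$.
\end{theorem}
\begin{proof}
Let $\mathcal S\subset O\times\R^{2N}$ be the set of locally indistinguishable pairs, with the energies appended to the outputs in the second case. It projects onto $O$.

Over an open set $O'\subset O$, let $\I$ be the ideal of smooth functions on $O'\times\R^{2N}$ that vanish on $\mathcal S$. Put $\bar F_a=(F_a,\hat F_a)$. For constant $u$, a trajectory of $\bar F_u$ starting in $\mathcal S$ stays there for a short time. So each $\bar F_u$, and hence each $\bar F_a$, maps $\I$ into itself.

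Let $\mathcal V$ be the $C^\infty(O')$-span of the $\bar F_a$ and their iterated Lie brackets. It is a Lie algebra preserving $\I$, and each $\bar v\in\mathcal V$ projects to a vector field $v$ on $O'$. For a one-form $\gamma$ on the product, write $\gamma\equiv0$ if $\gamma(\bar w)\in\I$ for all $\bar w\in\mathcal V$. Then $d\varphi\equiv0$ for $\varphi\in\I$. By Cartan's formulas, $\gamma\equiv0$ implies $\Lie_{\bar w}\gamma\equiv0$ and $i_{\bar w}d\gamma\equiv0$ for $\bar w\in\mathcal V$.

Call a section $e=(v,\alpha)$ over $O'$ {\it liftable} if
\[
\hat K(\bar v,\cdot)\equiv\alpha
\]
for some $\bar v\in\mathcal V$ projecting to $v$. Liftable sections form a $C^\infty(O')$-module. It contains the $e_i$, because $C_i-\hat C_i\in\I$. In the second case it also contains $e_0$.

With $\psi=D^{1/2}q$ we have $\hat K=\hat\omega+d\psi\otimes d\psi$. So for liftable $e$
\begin{equation}\label{square}
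\langle e,e\rangle=|\bar v\psi|^2\quad\mbox{on }\mathcal S,
\end{equation}
and thus $\langle e,e\rangle\ge0$ on $O'$.

Suppose now that $e$ is lossless on $O'$. By \eqref{square} the components of $\bar v\psi$ lie in $\I$, so $\alpha\equiv i_{\bar v}\hat\omega$. Let $\bar w\in\mathcal V$ and $\beta\equiv\hat K(\bar w,\cdot)$. Since $d\hat\omega=0$ and $d(\bar v\psi)\equiv0$,
\[
\begin{array}{rcl}
\Lie_{\bar v}\beta&\equiv&i_{[\bar v,\bar w]}\hat\omega+i_{\bar w}\Lie_{\bar v}\hat\omega+(\bar v\bar w\psi)^Td\psi,\\[1mm]
i_{\bar w}d\alpha&\equiv&i_{\bar w}\Lie_{\bar v}\hat\omega .
\end{array}
\]
The components of $\bar w\bar v\psi$ also lie in $\I$. Subtracting, we find
\begin{equation}\label{closure}
\hat K([\bar v,\bar w],\cdot)\equiv\Lie_{\bar v}\beta-i_{\bar w}d\alpha .
\end{equation}
Hence $[e,e']$ is liftable whenever $e'$ is.

Next take $\bar w=\bar F_0$ and $\beta=-d\hat H$. Modulo $\I$,
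\[
\bar v\hat H=-\hat K(\bar F_0,\bar v)=\hat\omega(\bar v,\bar F_0)=\alpha(f).
\]
So the right-hand side of \eqref{closure} is equivalent to $-d(\alpha(f))-i_fd\alpha=-\Lie_f\alpha$. Thus $\Lie_fe$ is liftable too.

Finally, let $W_x$ be the space of values at $x$ of liftable sections defined near $x$. Its dimension is bounded and lower semicontinuous, hence locally constant on an open dense set. There $W$ is a subbundle whose sections are locally liftable. On a smaller open dense set the rank of the pairing on $W$ is locally constant as well. By the above, $W$ is admissible near each point of that set.
\end{proof}

Together with Theorem \ref{thm:local} this gives the criterion: {\it $\Sigma$ has local canonical realizations near the points of an open dense set if and only if it has admissible bundles near the points of an open dense set.} For IOHD systems it leads to an identity for the structure matrices.

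\begin{corollary}\label{cor:jacobi}
Consider an IOHD system with $R$ of constant rank, and put $L=R-J$. Suppose that
\begin{equation}\label{jacobi}
[L\alpha,L\beta]=L\big(\Lie_{L\alpha}\beta-i_{L\beta}d\alpha\big)
\end{equation}
for all one-forms $\alpha,\beta$ with $R\alpha=0$. Then near every point there is a local canonical realization reproducing $H$. Conversely, if the $dC_i$ span $T^*\X$ and there is a local canonical realization near every point, then \eqref{jacobi} holds for all such $\alpha,\beta$.
\end{corollary}
\begin{proof}
The graph $W=\{(L\alpha,\alpha)\}$ contains $e_0,\dots,e_m$, and its quadratic form is $\alpha^TR\alpha$. So it is admissible exactly when \eqref{jacobi} holds. If the $dC_i$ span $T^*\X$, every admissible bundle contains $W$, and equals $W$ because its rank is at most $n$. Theorem \ref{thm:converse} then gives \eqref{jacobi} on a dense set, and by continuity everywhere.
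\end{proof}

For $R=0$, condition \eqref{jacobi} is the Jacobi identity for $J$ \cite{courant}. For $R>0$ it is empty. The next two examples show that the bracket condition remains a real restriction in the presence of damping.

\begin{example}
Consider $\ddot y+b(\dot y)+y=u$, with $p=\dot y$. The section $e_1=(\partial_p,dy)$ is lossless. So an admissible bundle contains
\[
e'=\Lie_fe_1=(-\partial_y+b'\partial_p,\,dp),\quad[e_1,e']=(b''\partial_p,0).
\]
The last section is lossless, and must therefore be orthogonal to $e'$. This gives $b''=0$. For $b(p)=p+p^3$ the system is IOHD with canonical $J$ and $R=\diag(0,1+p^2)$. Yet it has no local canonical realization on any nonempty open set, whatever the number of hidden states.
\end{example}

\begin{example}
Consider a mechanical system with positive definite mass matrix, arbitrary smooth friction forces, and a constraint $\dot q\in\mathcal D(q)$ for a distribution $\mathcal D$ of constant rank. Let $y=q$, and let $u$ be the collocated forces. The $e_i$ are lossless, and the vector fields $[f,g_i]$ project to vectors spanning $\mathcal D$.

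If $\alpha=\sum_i\alpha_i(q)dq_i$ annihilates $\mathcal D$, then $\sum_i\alpha_ie_i=(0,\alpha)$. So an admissible bundle contains the lossless section
\[
\Lie_f(0,\alpha)=(0,d\alpha(\dot q,\cdot)).
\]
Its orthogonality to the $\Lie_fe_i$ forces $d\alpha$ to vanish on $\mathcal D$. Hence a local canonical realization can exist only where the constraint is holonomic. It was shown in \cite{nonhol} that nonholonomic constraints destroy the Jacobi identity. We see that linear friction and hidden states do not repair this.
\end{example}

\section{Stable realizations}

We return to $R>0$ and ask whether the tori of equilibria in Theorem \ref{thm:global} can be avoided. Call $\Sigma$ {\it regular} if $g_1,\dots,g_m$ are everywhere independent and the differential of $(x,u)\mapsto F_u(x)$ is surjective at every equilibrium. The latter says that no linearization has an uncontrollable mode at zero. Then
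\[
\E=\{x: f(x)\in\mathrm{span}(g_1(x),\dots,g_m(x))\}
\]
is a closed $m$-dimensional submanifold, possibly empty.

\begin{lemma}\label{lem:division}
Let $\Sigma$ be regular. Let $\gamma_a$ be one-forms such that $\gamma_u=\gamma_0+\sum_iu_i\gamma_i$ satisfies $\gamma_u(F_u)\ge|F_u|^2$ for all $x,u$, in some Riemannian metric. Then the equations
\begin{equation}\label{div}
K(F_a,\cdot)=\gamma_a
\end{equation}
have a smooth positive solution $K$. All smooth local solutions agree at points of $\E$. If they are symmetric at these points, and $\gamma_a(F_b)=\gamma_b(F_a)$ on $\X$, then $K$ can be chosen to be a Riemannian metric.
\end{lemma}
\begin{proof}
The requirements are convex, so by a partition of unity we may work locally. Off $\E$ the $F_a$ are independent. By homogeneity and continuity the hypothesis then makes the symmetric part of $\gamma_a(F_b)$ positive definite, and Lemma \ref{lem:complete} applies.

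Near $x_0\in\E$ complete the $F_i$ to a frame by vector fields $Y_j$, and write
\[
F_*:=F_0+\sum_iu_i(x)F_i=\sum_j\zeta_jY_j .
\]
Then $\E=\{\zeta=0\}$, and by regularity the $d\zeta_j$ are independent on $\E$. The nonnegative function $\gamma_u(F_u)$ vanishes at each equilibrium, hence so does its differential. By surjectivity, $\gamma_*:=\gamma_0+\sum_iu_i(x)\gamma_i$ vanishes on $\E$. So $\gamma_*=\sum_j\zeta_j\beta_j$ with smooth one-forms $\beta_j$.

Now $K(F_i,\cdot)=\gamma_i$, $K(Y_j,\cdot)=\beta_j$ defines a solution of \eqref{div}. Every solution satisfies $\sum_j\zeta_j(K(Y_j,\cdot)-\beta_j)=0$, and differentiation shows that it agrees with this one on $\E$. Each $v\in T_{x_0}\X$ is a limit of $F_{u(t)}(x(t))/t$ along a curve through the equilibrium. Hence $K(v,v)\ge|v|^2$, and $K$ is positive near $x_0$.

For the last statement, symmetry on $\E$ allows us to write
\[
\beta_j(Y_l)=k_{jl}+\sum_rb_{jlr}\zeta_r,\quad k_{jl}=k_{lj},\quad b_{jlr}=-b_{ljr}.
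\]
Define a symmetric $K'$ by $K'(F_i,\cdot)=K'(\cdot,F_i)=\gamma_i$ and
\[
K'(Y_j,Y_l)=k_{jl}+\sum_r(b_{rlj}+b_{rjl})\zeta_r .
\]
Then $K'(F_*,F_i)=\gamma_i(F_*)=\gamma_*(F_i)$. Since $\sum_{j,r}b_{rjl}\zeta_r\zeta_j=0$, also $K'(F_*,Y_l)=\gamma_*(Y_l)$. So $K'$ solves \eqref{div}. It equals $K$ on $\E$, and is therefore positive near $x_0$.
\end{proof}

Taking $\gamma_a=-dh_a$ gives a nonlinear negative imaginary lemma, which describes the scope of Theorem \ref{thm:global} by a dissipation inequality.

\begin{proposition}
A regular system is an IOHD system with $R>0$ and Hamiltonian $H$ if and only if
\[
\tfrac{d}{dt}H\le u^T\dot y-|\dot x|^2
\]
holds for all $x,u$, in some Riemannian metric.
\end{proposition}

For such a system let $\Omega$ be the pullback of $B$ to $\E$. This two-form can be measured externally. Let $x(u)$ be a smooth family of equilibria with invertible linearization. Write $\mathbf K=(R-J)^{-1}$, let $Q$ be the Hessian of $h_u$, and let $C'$ be the Jacobian of $C$. The linearization at $x(u)$ has the transfer matrix
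\[
G_u(s)=C'(s\mathbf K+Q)^{-1}C'^T .
\]
Since $\partial x/\partial u=Q^{-1}C'^T$, its derivative with respect to $s$ satisfies $G_u'(0)_{ij}=-K(\partial x/\partial u_j,\partial x/\partial u_i)$. Hence
\begin{equation}\label{Omega}
\Omega=\tfrac12\sum_{i<j}\big(G_u'(0)_{ij}-G_u'(0)_{ji}\big)\,du_i\wedge du_j .
\end{equation}
Thus $\Omega$ is the skew-symmetric part of the first correction to the dc-gain. Its counterpart in adiabatic response theory is the {\it geometric magnetism} of \cite{berry}.

\begin{theorem}\label{thm:stable}
Let $\Sigma$ be a regular IOHD system with $R>0$.

(a) If $\Omega$ is exact, then $\Sigma$ has a global canonical realization with $D=I$, $M\cong\X\times\R^k$, and $\hat H=H(x)+\frac12|z|^2$ on $M$. For each constant input, the equilibria in $M$ are the points $(x,0)$ with $x$ an equilibrium of $\Sigma$. Such a point is exponentially stable in $\R^{2N}$ whenever $x$ is exponentially stable. The assertions of Theorem \ref{thm:global} for $H\ge0$ hold as well.

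(b) Let $(x_0,u_0)$ be an exponentially stable equilibrium of $\Sigma$, and $(\xi_0,u_0)$ one of a canonical system. Suppose that the outputs from $x_0$ and $\xi_0$ agree for all time, for all piecewise constant inputs with values near $u_0$. Then $d\Omega=0$ near $x_0$.
\end{theorem}
\begin{proof}
(a) {\it Step 1: correcting $B$ on $\E$.} There is a one-form $\theta$ on $\X$ such that $B-d\theta$ vanishes on all of $T_x\X$ for every $x\in\E$. To see this, extend a primitive of $\Omega$ to a form $\theta_1$ on $\X$, so that $B_1=B-d\theta_1$ pulls back to zero on $\E$. On a tubular neighborhood, the radial homotopy operator $\mathsf h$ gives $B_1=d\mathsf hB_1+\mathsf h\,dB_1$. The last term vanishes at points of $\E$. Add a cut-off of $\mathsf hB_1$ to $\theta_1$.

Choose $\phi:\X\to\R^k$ and a skew-symmetric $\Gamma(x)$, vanishing on $\E$, with
\[
d\phi\otimes d\phi=S,\qquad(\Gamma d\phi)\otimes d\phi=B-d\theta .
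\]
Put $s_a=d\phi(F_a)$ and $s=d\phi(F_u)$. The continuous function $\min_u|s|$ is positive off $\E$. So there is a smooth $r(x)>0$ with
\begin{equation}\label{r}
r\,\|\Gamma\|\le\tfrac12\min_u|s|\quad\mbox{wherever }\|\Gamma\|\ge\tfrac12 .
\end{equation}

{\it Step 2: the hidden dynamics.} Extend $\Sigma$ by
\begin{equation}\label{hidden}
\dot z=Ts-T^Tz,\quad T=I+\Gamma+\frac{(\Gamma z)z^T+z(\Gamma z)^T}{r^2+|z|^2}.
\end{equation}
Let $\tilde F_a$ be the resulting vector fields on $M=\X\times\R^k$. Put $\tilde H=H+\frac12|z|^2$ and $\tilde h_i=h_i$. We have $T-T^T=2\Gamma$ and
\[
T^Tz=z-w,\qquad w=\frac{r^2\,\Gamma z}{r^2+|z|^2},\qquad z^Tw=0 .
\]
Since $|w|\le\|\Gamma\|\min(|z|,r/2)$, condition \eqref{r} ensures $|s^Tw|\le\frac14(|s|^2+|z|^2)$ everywhere. Therefore
\begin{equation}\label{strict}
\begin{array}{rcl}
-d\tilde h_u(\tilde F_u)&=&|s|^2-s^T(z-w)+|z|^2\\[1mm]
&\ge&\frac14(|s|^2+|z|^2).
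\end{array}
\end{equation}
The right-hand side dominates $|\tilde F_u|^2$ in a suitable metric on $M$. The equilibrium set of the extension is $\E\times\{0\}$. There $T=I$ and $\partial\dot z/\partial z=-I$, so the extension is regular. Moreover
\[
z^T\dot z\le(1+\|\Gamma\|)|s||z|-|z|^2,
\]
so $z(t)$ exists as long as $x(t)$ does.

{\it Step 3: the friction metric.} Put
\[
\Theta=\theta+\tfrac12z^Td\phi,\qquad\gamma_a=-d\tilde h_a-d\Theta(\tilde F_a,\cdot).
\]
Then $\gamma_u(\tilde F_u)$ is the quantity in \eqref{strict}. The $z$-component of $\tilde F_a$ is $Z_a=Ts_a-\delta_{a0}T^Tz$. Using \eqref{K} and $T-T^T=2\Gamma$,
\[
\begin{array}{rcl}
\gamma_a(\tilde F_b)&=&s_b^T(I+\Gamma)s_a-\delta_{a0}z^TZ_b\\[1mm]
&&-\,\frac12(Z_a^Ts_b-Z_b^Ts_a)\\[1mm]
&=&s_a^Ts_b-\frac12z^TT(\delta_{a0}s_b+\delta_{b0}s_a)\\[1mm]
&&+\,\delta_{a0}\delta_{b0}|z|^2 .
\end{array}
\]
This is symmetric in $a,b$. Near $\E\times\{0\}$ the form
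\[
\tilde K=K-d\Theta+\big(T^{-T}(dz-Td\phi)\big)\otimes dz
\]
satisfies $\tilde K(\tilde F_a,\cdot)=\gamma_a$. At points of $\E\times\{0\}$ it equals the symmetric form
\[
S+dz\otimes dz-\tfrac12(dz\otimes d\phi+d\phi\otimes dz).
\]
Lemma \ref{lem:division} now gives a Riemannian metric $\tilde S$ on $M$ with $(\tilde S+d\Theta)(\tilde F_a,\cdot)=-d\tilde h_a$. Apply Nash's theorem and Lemma \ref{lem:embed}. The linearization in $M$ at $(x,0)$ is block triangular. Its diagonal blocks are the linearization at $x$ and $-I$. So the remaining claims follow from (i) and (ii) of that lemma.

(b) For constant $u$ near $u_0$, the trajectories from $x_0$ and $\xi_0$ converge to equilibria $x(u)$ and $\xi(u)$, which depend smoothly on $u$. Switch the input to $u+\epsilon v$ at a time tending to infinity. By continuity, the responses from $x(u)$ and $\xi(u)$ to the input $u+\epsilon v$ coincide. Differentiating at $\epsilon=0$ shows that the two linearizations have the same transfer matrix $G_u(s)$.

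The derivation of \eqref{Omega} applies equally to the canonical system, with $\hat K$ in place of $K$. Hence $\Omega$ is the pullback of $\hat\omega$ under $u\mapsto\xi(u)$, and is closed.
\end{proof}

\begin{corollary}\label{cor:stable}
Consider an IOHD system with $R>0$ and everywhere independent $g_i$. Suppose each constant input has exactly one equilibrium, and that it is exponentially stable. There is a global canonical realization in which each of these lifts to an exponentially stable equilibrium if and only if the form \eqref{Omega} is closed. For $m\le2$ this is always the case.
\end{corollary}
\begin{proof}
The system is regular and $\E\cong\R^m$, so $\Omega$ is closed if and only if it is exact. Apply Theorem \ref{thm:stable}.
\end{proof}

\begin{example}
On $\R^3$ consider
\[
\dot x+x\times\dot x=u-x,\qquad y=x .
\]
Here $H=\frac12|x|^2$ and $K(v,w)=v^Tw+x^T(v\times w)$. For each constant input the equilibrium $x=u$ is globally attracting and exponentially stable. However, $d\Omega=3\,dx_1\wedge dx_2\wedge dx_3$. By Theorem \ref{thm:global} the system has a global canonical realization with a proper nonnegative Hamiltonian. By Theorem \ref{thm:stable}(b), no global canonical realization has an exponentially stable equilibrium in $M$.
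\end{example}

\section{Networks of canonical systems}

For linear systems it was shown in \cite{source} that the structure matrices of an interconnected IOHD system can be made block-diagonal, so that all coupling passes through the Hamiltonian. For nonlinear systems with $R>0$, hidden states allow the blocks to be constant, identical and of size two.

\begin{corollary}
Every IOHD system with $R>0$ is globally realized by finitely many copies of the linear negative imaginary system
\[
\dot\xi_j=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}(\xi_j-w_j),
\]
with input $w_j$ and output $\xi_j\in\R^2$, in positive feedback with one static gradient system
\[
w=-\frac{\partial P}{\partial\xi}(\xi,u),\qquad y=-\frac{\partial P}{\partial u}(\xi,u).
\]
\end{corollary}
\begin{proof}
Use Theorem \ref{thm:global}, with $\xi_j=(q_j,p_j)$ and $P=\hat H-u^T\hat C-\frac12|\xi|^2$.
\end{proof}

Global realizations are also compatible with the network interconnections of \cite{source}. Let systems indexed by $j$ be coupled by $u^j=\sum_l\mathsf A_{jl}y^l+v^j$, with $\mathsf A$ symmetric and external inputs $v^j$. Coupling their global realizations in the same way gives a canonical system with Hamiltonian
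\[
\sum_j\hat H^j-\tfrac12\sum_{j,l}\mathsf A_{jl}(\hat C^j)^T\hat C^l .
\]
The product of the manifolds $M^j$ is invariant, since each factor is invariant for all inputs. Hence every such network whose vertices are canonical systems or IOHD systems with $R>0$ has a global canonical realization, although its resistive structure matrix may be singular.

\section{Conclusions and outlook}

We have determined, locally and on an open dense set, which input-affine systems can be realized by Hamilton's equations with linear friction. Beyond a sign condition, all restrictions are generated by the lossless directions. With positive definite resistive structure there are no such directions, and the realization is global. If exponential stability is to be preserved as well, then in the setting of Corollary \ref{cor:stable} all that remains of the Jacobi identity is the equation $d\Omega=0$.

Several questions are left open. The general criterion does not decide realizability at points where the ranks in the test change, nor global realizability for singular $R$. The constructions use Nash's theorem and make no attempt to minimize the number of hidden states. Stable realization for singular $R$ also remains to be characterized.

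\begin{thebibliography}{99}

\bibitem{angeli}
D. Angeli, Systems with counterclockwise input-output dynamics, {\it IEEE Trans. Automatic Control}, 51(7), 1130--1143, 2006.

\bibitem{berry}
M.V. Berry, J.M. Robbins, Chaotic classical and half-classical adiabatic reactions: geometric magnetism and deterministic friction, {\it Proc. R. Soc. Lond. A}, 442, 659--672, 1993.

\bibitem{brockett}
R.W. Brockett, Control theory and analytical mechanics, in {\it Geometric Control Theory}, eds. C. Martin, R. Hermann, Math Sci Press, Brookline, 1--46, 1977.

\bibitem{cortes}
J. Cort\'es, A.J. van der Schaft, P.E. Crouch, Characterization of gradient control systems, {\it SIAM J. Control Optim.}, 44(4), 1192--1214, 2005.

\bibitem{courant}
T.J. Courant, Dirac manifolds, {\it Trans. Amer. Math. Soc.}, 319, 631--661, 1990.

\bibitem{crainic}
M. Crainic, I. M\u{a}rcu\c{t}, On the existence of symplectic realizations, {\it J. Symplectic Geom.}, 9(4), 435--444, 2011.

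\bibitem{crouch}
P.E. Crouch, A.J. van der Schaft, {\it Variational and Hamiltonian Control Systems}, Lecture Notes in Control and Information Sciences 101, Springer, 1987.

\bibitem{frejlich}
P. Frejlich, I. M\u{a}rcu\c{t}, On dual pairs in Dirac geometry, {\it Math. Z.}, 289, 171--200, 2018.

\bibitem{ghallab}
A.G. Ghallab, M.A. Mabrok, I.R. Petersen, Extending negative imaginary systems theory to nonlinear systems, {\it IEEE Conf. Decision and Control}, 2348--2353, 2018.

\bibitem{itani}
M. Itani, M. Schaller, K. Worthmann, T. Faulwasser, Towards polynomial immersion of port-Hamiltonian systems, arXiv:2603.10906, 2026.

\bibitem{jakubczyk}
B. Jakubczyk, Existence of Hamiltonian realizations of nonlinear causal operators, {\it Bull. Polish Acad. Sci. Math.}, 34, 737--747, 1986.

\bibitem{karsai}
A. Karsai, T. Breiten, J. Ramme, P. Schulze, Passivity encoding representations of nonlinear systems, arXiv:2409.06256, 2024.

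\bibitem{kupriyanov}
V.G. Kupriyanov, R.J. Szabo, Symplectic realization of electric charge in fields of monopole distributions, {\it Phys. Rev. D}, 98, 045005, 2018.

\bibitem{lanzon}
A. Lanzon, I.R. Petersen, Stability robustness of a feedback interconnection of systems with negative imaginary frequency response, {\it IEEE Trans. Automatic Control}, 53(4), 1042--1046, 2008.

\bibitem{nash}
J. Nash, The imbedding problem for Riemannian manifolds, {\it Ann. of Math.}, 63, 20--63, 1956.

\bibitem{cdc2011}
A.J. van der Schaft, Positive feedback interconnection of Hamiltonian systems, {\it IEEE Conf. Decision and Control and European Control Conf.}, 6510--6515, 2011.

\bibitem{source}
A.J. van der Schaft, Interconnections of input-output Hamiltonian systems with dissipation, arXiv:1603.04019, 2016.

\bibitem{nonhol}
A.J. van der Schaft, B.M. Maschke, On the Hamiltonian formulation of nonholonomic mechanical systems, {\it Rep. Math. Phys.}, 34, 225--233, 1994.

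\bibitem{severa}
P. \v{S}evera, T. Strobl, Transverse generalized metrics and 2d sigma models, arXiv:1901.08904, 2019.

\bibitem{shi}
K. Shi, I.R. Manchester, Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping, arXiv:2605.06097, 2026.

\bibitem{tao}
T. Tao, On the universality of potential well dynamics, arXiv:1707.02389, 2017.

\bibitem{xiong}
J. Xiong, I.R. Petersen, A. Lanzon, A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems, {\it IEEE Trans. Automatic Control}, 55(10), 2342--2347, 2010.

\end{thebibliography}
\end{document}
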